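# EXACT RECOVERY OF DEEP ReLU GENERATORS IN THE PRESENCE OF ARBITRARY OUTLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We observe the outputs of an unknown multi-layer ReLU network driven by hidden Gaussian inputs. Each sample is genuine with probability $p$ and is otherwise an arbitrary outlier. For expansive, normalized networks of any fixed depth $L\ge2$ with dense random weights, we show that exact recovery has a sharp threshold at $p=4/5$. Above it, a polynomial-time algorithm recovers the network exactly, up to the symmetries of its neurons and an affine change of its input. Below it, no estimator can do so, even with infinitely many samples. For every $p>0$, however, the algorithm produces a polynomial-size list containing the exact network, and logarithmically many trusted samples identify it. The algorithm alternates between recovering the affine span of a layer and recovering the neurons of the preceding layer. Both steps rest on a least-squares method, constrained by cumulants, that works when most samples are outliers.

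## 1 INTRODUCTION

Deep generative models describe a high-dimensional distribution as the image of a Gaussian vector under a neural network (NN). Two things make such a model difficult to learn with guarantees: its inputs are never observed, and its training data may be corrupted. We ask how much corruption a *deep* generator can withstand, and whether an efficient algorithm can reach that limit.

We first review what is known without corruption. Wu et al. (2019) learn single-layer ReLU generators and connect the two-layer case to non-negative matrix factorization. Chen et al. (2023) learn smoothed polynomial transformations of Gaussians. At greater depth, Arora et al. (2014) learn sparse random threshold networks, and Allen-Zhu & Li (2023) learn hierarchical sparse-coding models from images at several resolutions. Some assumption appears necessary, since one hidden layer already admits statistical-query lower bounds (Chen et al., 2022). Expansive networks with Gaussian weights are the standard model for *inverting* a known generator (Hand & Voroninski, 2018; Lei et al., 2019). Here the generator is unknown.

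Bulusu et al. (2022) introduced Huber contamination into the single-layer problem. They combine gradient descent with median filters and leave multi-layer networks open. Their error bound does not vanish with the sample size. The general methods of robust statistics also leave an error that depends on the outlier fraction (Diakonikolas et al., 2016; Lai et al., 2016). When most samples are outliers, one asks for a list of answers or uses a few trusted samples (Charikar et al., 2017). List-decodable regression, subspace recovery and covariance estimation have been obtained from certificates of anti-concentration (Karmalkar et al., 2019; Raghavendra & Yau, 2020; Bakshi & Kothari, 2021; Ivkov & Kothari, 2022). Bakshi et al. (2024) extend these certificates beyond Gaussians in quasi-polynomial time. These results do not cover hidden ReLU layers, whose coordinates are dependent, censored, and zero half of the time.

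Our contributions are as follows.

- *Parameter estimation (Sections 2 and 3):* We give a polynomial-time algorithm for generators of any fixed depth that operates with any constant fraction of clean samples.
- *Theoretical guarantees (Section 4):* Recovery is exact for $p>4/5$ and impossible for $p<4/5$. For every $p>0$, it is exact given $O(\log k)$ trusted samples, where $k$ is the input dimension.
- *A regression tool (Appendix A):* We give polynomial-time list-decodable regression for any well-conditioned Lipschitz image of a Gaussian, with no anti-concentration assumption. Its error does not depend on the Lipschitz constant.

In short, the critical outlier fraction is $1/5$ at every fixed depth $L\ge 2$, and it is reached in polynomial time.

## 2 LEARNING A MULTI-LAYER MODEL FROM CORRUPTED OUTPUT SAMPLES

A network with widths $k=d_0,d_1,\dots,d_L$ generates $x=h_L$ through
$$h_0=z\sim\mathcal N(0,I_k),\qquad y_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\mathrm{ReLU}(y_\ell).$$
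A neuron is *active* when its value is positive. Let $\mathcal D$ be the law of $x$.

**Definition 2.1** (Normalized random network). *The widths satisfy $\gamma\le d_\ell/d_{\ell-1}\le\Gamma$, and the layers are built in order. The entries of $W_\ell$ are independent $\mathcal N(0,1/\operatorname{tr}\operatorname{Cov}h_{\ell-1})$ variables, rounded to multiples of $2^{-k^3}$. The bias $b_\ell$ is any vector on the same grid with $\|\mathbb E y_\ell\|\le k^{-1/4}$. It may be chosen, possibly at random, after seeing the weights drawn so far.*

Thus the pre-activations have mean about zero and variance about one, as under batch normalization. Finite precision gives exact recovery a computational meaning.

**Definition 2.2** (Contamination; Huber, 1964). *Samples are drawn independently from $p\mathcal D+(1-p)\mathcal G$, where $\mathcal G$ is arbitrary and may depend on the network.*

Two networks are *equivalent* if they differ by permutations and positive rescalings of hidden neurons and by an invertible affine change of $z$. The first two operations preserve $\mathcal D$. The third cannot be resolved when $p<1$, since outliers can imitate a small change in the mean or covariance of $z$.

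We fix $p,L,\Gamma$ and let $k\to\infty$. The algorithm knows $p$ and the widths and uses real arithmetic. Constants $C,c>0$ depend **only on $p$**, whereas $K$ may depend on $p,L,\Gamma$. Their values may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm. Expectations and $L^2$ norms refer to clean samples unless indicated otherwise.

## 3 ESTIMATION OF PARAMETERS OF A MULTI-LAYER NN

We remove one layer at a time, in two steps.

*Recovering the span.* The vector $y_\ell$ lies in $\mathcal A_\ell=b_\ell+\operatorname{col}(W_\ell)$. Say that an affine space *explains* $h$ if one of its points agrees with $h$ on all active coordinates. Once $\mathcal A_\ell$ is known, a linear system recovers $y_\ell$ from $h_\ell$.

*Recovering the neurons.* Each coordinate of $h_{\ell-1}$ is an affine function on $\mathcal A_\ell$ that vanishes on about half of the clean samples. These functions determine $W_\ell$ and $b_\ell$.

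Each step produces a list, which is screened on $K\log k$ fresh *test samples*. When $p>4/5$, these are ordinary contaminated samples.

**Algorithm 1: Learning a deep ReLU NN with outliers**

For $\ell=L,\dots,1$:

1. List candidates for $\mathcal A_\ell$ (Proposition 4.1). Keep one that explains more than $4/5$ of the test samples.
2. Map every sample to a point of this space that agrees with its active coordinates, or to a fixed point if there is none. If $\ell=1$, take any affine parametrization of the space as the first layer and stop.
3. List candidate neurons (Proposition 4.2). Keep those that vanish on more than $2/5$ of the test samples and are positive on more than $2/5$. Remove proportional duplicates, and scale gradients to have norm in $[1,2]$.
4. The kept functions form an affine bijection onto $\mathbb R^{d_{\ell-1}}$. Output its inverse as layer $\ell$, and apply the bijection to all samples.

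Both lists come from regression problems in which a label $Y$ is close to an affine function of a vector $X$ on a constant fraction of the clean data. Outliers can move the least-squares solution far from this function. We show that, in order to do so, they must create non-Gaussian structure along the direction of the error. Cumulants detect such structure, and only $O(\log k)$ bits are needed to describe the relevant part of it. Those bits can be guessed.

**Algorithm 2: Least squares with a cumulant constraint**

1. Filter the sample to obtain a weighted empirical law $\nu$ (Lemma A.3). Compute the cumulant tensors $\kappa_3,\dots,\kappa_N$ of $(X,Y)$ under $\nu$, for a constant $N$.
2. Set $\|v\|_*=\max_{3\le j\le N}\|\kappa_j((v,0),\cdot)\|$, viewing each contracted tensor as a matrix with one row index.
3. Draw $g\sim\mathcal N(0,I/(K\log k))$.
4. Minimize $\operatorname{Var}_\nu(Y-\langle\hat a,X\rangle)$ subject to $\|\hat a-g\|_*\le\varepsilon$, for a small constant $\varepsilon$. Guess the intercept.

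Algorithm 2 succeeds with inverse-polynomial probability, so it can be used only boundedly many times in sequence. This suffices for exact recovery, because outliers can place substantial mass at only boundedly many scales of distance from the true model. At every other scale, a convex fit halves the error.

## 4 THEORETICAL GUARANTEES FOR PARAMETER ESTIMATION

The three propositions below hold with probability $1-o(1)$ over the network, provided $\gamma\ge\gamma(p)$. In them, $\Lambda$ is an unknown diagonal matrix with rational entries in $[1/K,K]$ of polynomial bit length. It accounts for the rescaling of neurons.

**Proposition 4.1.** *From contaminated samples of $\Lambda h_\ell$, a polynomial-time algorithm lists affine spaces of dimension $d_{\ell-1}$. With probability $1-o(1)$, the list contains $\Lambda\mathcal A_\ell$.*

**Proposition 4.2.** *Let $\ell\ge2$. From $\Lambda\mathcal A_\ell$ and contaminated samples of $\Lambda y_\ell$, a polynomial-time algorithm lists rational affine functions. With probability $1-o(1)$, the list contains a positive multiple of the function $\Lambda y_\ell\mapsto h_{\ell-1,i}$ for every $i$.*

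The next result bounds how well *any* incorrect candidate can fit clean data.

**Proposition 4.3.** *For every $\ell\ge1$, uniformly over the functions and spaces below:*

1. *Each neuron is active with probability $1/2+o(1)$. Given $\mathcal A_\ell$, the active coordinates of $h_\ell$ determine $y_\ell$ except with probability $e^{-k/K}$.*
2. *An affine function of $h_\ell$ that is not a multiple of a coordinate vanishes with probability at most $1/4+o(1)$.*
3. *An affine space $\mathcal A'\ne\mathcal A_\ell$ of the same dimension explains $h_\ell$ with probability at most $3/4+o(1)$.*

Together, these give our main result.

**Theorem 4.4.** *For each $p\in(0,1]$ there is $\gamma(p)$ with the following property. Fix $L$ and $\Gamma\ge\gamma\ge\gamma(p)$. With probability $1-o(1)$ over the network, for every $\mathcal G$, the following tasks take $k^K$ samples and time and succeed with probability $1-o(1)$.*

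1. *If $p>4/5$, output an equivalent network.*
2. *For any $p$, output an equivalent network given $K\log k$ additional samples known to be clean. Without them, output a list containing an equivalent network.*
3. *If $1-p\le\epsilon$ for a sufficiently small constant $\epsilon$, output a network whose law is within $\tilde O(\epsilon)$ of $\mathcal D$ in total variation.*

*Conversely, let $L\ge2$ and $p<4/5$. The biases and outliers can be chosen so that no estimator, with any sample size or running time, outputs an equivalent network with probability above $1/2+o(1)$. This probability is over the network and the samples.*

*Proof.* Suppose each test sample is clean with probability $p'>4/5$. The true space explains it with probability at least $p'$. A false space does so with probability at most
$$\tfrac34p'+1-p'+o(1)<\tfrac45.$$
A true neuron is zero with probability at least $p'/2-o(1)>2/5$, and likewise positive. A function that is not a multiple of a neuron vanishes with probability at most
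$$\tfrac14p'+1-p'+o(1)<\tfrac25.$$
Non-positive multiples fail the positivity test. By Hoeffding's inequality and a union bound, $K\log k$ test samples screen each list correctly.

By Proposition 4.3(1), all clean samples used are decoded correctly with probability $1-o(1)$. The next iteration therefore receives contaminated samples of $\Lambda h_{\ell-1}$, up to a permutation. The entries of $\Lambda$ lie in $[1/K,K]$ by property (P1) in Appendix B. Induction proves part 1 with $p'=p$, and the first claim of part 2 with $p'=1$. For the list, note that $K\log k$ ordinary samples are all clean with inverse-polynomial probability, and repeat the algorithm.

For part 3, the fully decoded clean samples are Gaussian on the recovered first-layer space. An arbitrary Gaussian can be learned from $\epsilon$-corrupted samples to total variation $\tilde O(\epsilon)$ in polynomial time (Diakonikolas et al., 2016). Applying the recovered layers cannot increase this distance.

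For the converse, obtain $W'_L$ from $W_L$ by resampling entry $(1,1)$. Give both networks the rounded bias $-\frac12(W_L+W_L')\mathbb Eh_{L-1}$. With probability $1-o(1)$ this bias is admissible for both. With the same probability, (P6) shows that their last layers have different column spaces, so they are not equivalent.

On a common input, their outputs differ only if neuron 1 of layer $L-1$ is active and output neuron 1 is active in the network with the larger entry. By (P5), their laws satisfy $d_{\rm TV}(\mathcal D,\mathcal D')\le1/4+o(1)$. Hence the measure $p\max(\mathcal D,\mathcal D')$ has mass at most $p(5/4+o(1))<1$. Adding an atom at zero makes it a valid contamination of both laws. The two networks are exchangeable, so no estimator can tell which is the true one. ∎

The required expansion $\gamma(p)$ does not depend on the depth, and the algorithm never estimates the outlier distribution. The exponent $K$ does depend on $p,L,\Gamma$, and our proof gives a very large value.

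The single-layer bounds of Wu et al. (2019) and Bulusu et al. (2022) allow arbitrary weights and use a number of samples logarithmic in the dimension. Theorem 4.4 uses random weights and polynomially many samples. In return, it handles depth and shows that the error caused by outliers is confined to the mean and covariance of the latent vector.

## 5 CONCLUSION

We determined the outlier threshold for exact recovery of normalized random ReLU generators of fixed depth and reached it in polynomial time. Below the threshold, logarithmically many trusted samples suffice. Open questions include an exponent independent of depth, biases far from centered, and additive noise on the clean samples.

## A REGRESSION WHEN MOST SAMPLES ARE OUTLIERS

An object *can be guessed* if a polynomial-time procedure, using fresh contaminated samples, outputs it with probability at least $k^{-K}$. In particular, we can guess $K\log k$ bits or $K\log k$ clean samples. Boundedly many guesses can be made in sequence. Polynomially many repetitions turn a guess into a list that contains a correct answer with probability $1-e^{-k}$.

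All dimensions below are polynomial in $k$. Convex programs need only be solved to inverse-polynomial accuracy at the current scale, and we suppress these errors.

**Fact A.0** (Charikar et al., 2017). *If the clean covariance is at most $\sigma^2I$, one can guess the clean mean to within $C\sigma$.*

Call $X$ *regular* if it is a $K$-Lipschitz function of a standard Gaussian vector, has polynomially bounded mean, and has $\operatorname{Cov}X\succeq I/K$. Gaussian concentration gives $\|f(X)\|_{L^4}\le K\|f(X)\|_{L^2}$ for every affine $f$, scalar or vector-valued.

### A.1 Filtering

**Lemma A.1.** *Suppose an unknown set $G\subseteq[n]$ satisfies $\frac1n\sum_Gt_it_i^\top\preceq KI$. For constant $\varepsilon>0$, one can compute $w\in[0,1]^n$ with*
$$\tfrac1n\sum_iw_it_it_i^\top\preceq(K/\varepsilon)I,\qquad\tfrac1n\sum_G(1-w_i)\le\varepsilon.$$

*Proof.* Let $F(j)$ be the maximum of $\frac1n\sum w_i$ under the matrix bound $jKI$. This is a semidefinite program. Some integer $0\le j\le1/\varepsilon$ has $F(j+1)-F(j)\le\varepsilon$. Take a maximizer for this $j$. Raising its weights on $G$ to one is feasible for $j+1$, which proves the second bound. ∎

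We use the Appell polynomials of a distribution. Related constructions for Poincaré distributions appear in Kothari et al. (2018) and Liu & Li (2022).

Fix a constant order $N$. For a formal power series $Z$ with $Z(0)=1$, define symmetric tensors $Q_j(X)$ by
$$Z(\theta)e^{\langle\theta,X\rangle}=\sum_j\langle Q_j(X),\theta^{\otimes j}\rangle.$$
A law $\nu$ is *tame with multiplier $Z$* if $\|\langle A,Q_j\rangle\|_{L^2(\nu)}\le K^j\|A\|_F$ for all $A$ and all $j\le N$. Let $M_\nu$ be its moment generating series. A *flattening* of a tensor is the matrix obtained by splitting its indices into two nonempty groups.

**Lemma A.2.** *In the following, $K$ is independent of $N$.*

1. *A regular law $\mu$ is tame with multiplier $1/M_\mu$.*
2. *If two laws are tame with the same multiplier, their means and covariances differ by at most $K$ in Euclidean and Frobenius norm.*
3. *Under a tame law, the $j$-th centered moment in any unit direction is at most $j!K^j$ for $j\le N$. Every flattening of a cumulant of order at most $N$ has norm bounded in terms of $K$ and $N$.*
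4. *Appending a coordinate bounded by $K$ preserves tameness.*

*Proof.* (1) We have $\mathbb EQ_j=0$ for $j\ge1$. For symmetric $A$, also $\partial_i\langle A,Q_j\rangle=\langle A(e_i,\cdot),Q_{j-1}\rangle$. Apply the Gaussian Poincaré inequality and induct on $j$.

(2) Call a series with constant term one *moderate* if its $j$-th coefficient has Frobenius norm at most $K^j$ for $j\le N$. The Frobenius norm is submultiplicative under symmetrized products and contractions. Hence products and reciprocals of moderate series are moderate, and multiplying $Z$ by a moderate series preserves tameness. If $\nu$ is tame, then $ZM_\nu$ is moderate, since its coefficients are $\mathbb E_\nu Q_j$. So the ratio of the two moment series is moderate. Its logarithm, up to degree two, gives the claim.

(3) By the preceding paragraph we may take $Z=1/M_\nu$. Expanding $M_\nu(\theta+\theta')/(M_\nu(\theta)M_\nu(\theta'))$ gives
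$$i!\,j!\,\mathbb E_\nu[Q_i\otimes Q_j]=\sum_{\mathcal P}\bigotimes_{S\in\mathcal P}\kappa_{|S|}.$$
The sum is over partitions of the $i+j$ indices in which every block meets both groups. The left side has bounded operator norm. The one-block term is the flattening of $\kappa_{i+j}$, and every other term is a Kronecker product of lower-order flattenings. Induction bounds all flattenings.

For $i=1$, only the one-block term occurs. So directional cumulants of order $j\ge2$ are at most $(j-1)!K^j$ in absolute value. The moment bound follows from $\exp\sum_j(Kt)^j/j=(1-Kt)^{-1}$.

(4) Multiply the generating series by $e^{tY}$ and use $|Y|\le K$. ∎

**Lemma A.3.** *Let $X$ be regular and let $|Y|\le K$. One can guess a weighted empirical law $\nu$ of $(X,Y)$ such that:*

1. *$\nu$ is tame, with $K$ independent of $N$, and $\|\operatorname{Cov}_\nu X-\operatorname{Cov}X\|_F\le K$.*
2. *$\mathbb E_\nu f(X)^2\ge(p/4)\mathbb Ef(X)^2$ for every affine $f$.*
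3. *For every affine $f$, if $\Pr(|Y-f(X)|\le1)\ge1/16$, this event has $\nu$-mass at least $p/32$.*

*Proof.* Let $\mu$ be the clean law of $X$. We construct $Z$ one degree at a time, writing $c_j$ for the coefficients of $ZM_\mu$. By Lemma A.2(1), $Q_j$ has clean mean $c_j$, and its standard deviation in any unit direction is at most $\sum_{i<j}\|c_i\|_FK^{j-i}$.

Changing the degree-$j$ coefficient of $Z$ translates $Q_j$ and leaves lower degrees unchanged. Fact A.0 therefore lets us make $\|c_j\|_F$ at most $C$ times our bound on this sum. Inductively, $\|c_j\|_F\le((C+1)K)^j$. So $\mu$ is tame with a known multiplier and a constant independent of $N$.

The vector $t=(Q_j/(2K)^j)_{1\le j\le N}$ now has clean second moment at most $I$. In a large polynomial-size sample, the clean empirical moments of bounded degree are accurate to any prescribed inverse polynomial, by Chebyshev's inequality. The frequencies of the events in (3) are uniformly accurate, by the VC inequality.

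Apply Lemma A.1 to $t$, and normalize the weights. Lemma A.2(2) and (4) give (1). For a small constant $\varepsilon$, deleting clean mass $\varepsilon$ preserves (3). It also preserves (2), by Cauchy–Schwarz and the fourth-moment bound. This $\varepsilon$ does not depend on $N$. ∎

### A.2 Analysis of Algorithm 2

**Lemma A.4.** *Take $\nu$ from Lemma A.3 with $N$ a large enough constant. For any affine $f$ with $\|f\|_{L^2}\le K$ and $\Pr(|Y-f(X)|\le1)\ge1/16$, Algorithm 2 guesses $\hat f$ with $\|\hat f-f\|_{L^2(\nu)}\le C$.*

*Proof.* Let $a$ be the linear part of $f$, so $\|a\|\le K$. Put $R=Y-f(X)$. Under $\nu$, this variable has bounded variance and mass at least $p/32$ in $[-1,1]$. Its mean is therefore bounded, and $\mathbb E_\nu R^j\le j!K^j$ for even $j\le N$.

*A test polynomial.* Bernstein's weighted approximation theorem says that polynomials approximate every bounded continuous function in the norm $\sup_t|\cdot|e^{-|t|/4K}$. Apply it to $\arctan'$ and integrate. For any $\delta>0$, we obtain a polynomial $\tau$ with
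$$\big(|\tau-\arctan|+|\tau'-\arctan'|\big)^2(t)\le\delta^2\cosh(t/2K).$$
The left side has polynomial growth. For large $N$, the inequality therefore remains true with $\cosh$ replaced by twice its degree-$N$ Taylor polynomial. That replacement has $\nu$-expectation at most 3 at $t=R$. Taking $\delta=p/1000$ gives
$$\mathbb E_\nu\tau'(R)\ge p/100,\qquad\|\tau(R)\|_{L^2(\nu)}\le2.\tag{1}$$
We also take $N>\deg\tau$. There is no circularity, since $K$ was independent of $N$.

*The guess.* We use the Gaussian shift argument behind the dual Sudakov inequality. Ma et al. (2016) use a related random contraction.

For standard Gaussian $\xi$, the matrix Gaussian series inequality (Tropp, 2015) bounds $\mathbb E\|\sum\xi_iA_i\|$ by $\sqrt{2v\log(n_1+n_2)}$. Here the $A_i$ are $n_1\times n_2$ and $v=\max(\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|)$. For slices of $\kappa_j$, both terms are bounded by squared norms of flattenings. Hence $\mathbb E\|\xi\|_*\le K\sqrt{\log k}$.

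With $\lambda=2K\sqrt{\log k}/\varepsilon$, the symmetric set $\{\|\xi\|_*\le\varepsilon\lambda\}$ has Gaussian measure at least $1/2$. Its translate by $\lambda a$ has measure at least $\frac12e^{-\lambda^2\|a\|^2/2}$. So $g=\xi/\lambda$ satisfies $\|g-a\|_*\le\varepsilon$ with inverse-polynomial probability.

*The error.* On that event $a$ is feasible. Put $V=\langle\hat a-a,X\rangle$. Optimality gives $\operatorname{Cov}_\nu(V,R)\ge\frac12\operatorname{Var}_\nu V$. The standard cumulant expansion reads
$$\operatorname{Cov}_\nu(V,\tau(R))=\sum_{j\ge1}\frac{\kappa_{j+1}(V,R,\dots,R)}{j!}\,\mathbb E_\nu\tau^{(j)}(R).$$
Since $\|\hat a-a\|_*\le2\varepsilon$, the terms with $j\ge2$ total at most $K\varepsilon$ in absolute value. Choose $\varepsilon$ to make this at most one. By (1),
$$\tfrac p{200}\operatorname{Var}_\nu V\le2\sqrt{\operatorname{Var}_\nu V}+1.$$
Thus $\operatorname{Var}_\nu V\le C$. Finally, $\mathbb E_\nu f=\mathbb E_\nu(Y-R)$ is bounded, so we can guess it to within one. ∎

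**Corollary A.5** (Regression). *Let $X$ be regular, $Y$ any label, and $w>0$ known. If $f$ is affine, $\|f\|_{L^2}\le Kw$ and $\Pr(|Y-f(X)|\le w)\ge1/8$, one can guess $\hat f$ with $\|\hat f-f\|_{L^2}\le Cw$.*

*Proof.* Divide by $w$, and clip $Y$ at a large constant so that at least half of the event survives. Apply Lemmas A.4 and A.3(2). ∎

**Corollary A.6** (Covariance). *For regular $X$, one can guess $S$ with $\operatorname{Cov}X\preceq S\preceq C\operatorname{Cov}X$.*

*Proof.* Let $|v|$ and $|v|_\nu$ be the standard deviations of $\langle v,X\rangle$ under the clean law and under $\nu$. Lemma A.3 gives $|v|\le C|v|_\nu$. Diagonalize the two forms simultaneously. The eigendirections with $|v|_\nu>2|v|$ span a space $H$ of bounded dimension, by Lemma A.3(1).

Take a $1/2$-net of the $|\cdot|$-unit sphere of $H$. For each net point $v$, apply Lemma A.4 with $Y=0$ and $f=\langle v,X-\mathbb EX\rangle/2$. This guesses $\hat v$ with $|\hat v-v|_\nu\le C$.

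Let $P$ be the $|\cdot|_\nu$-orthogonal projection onto the span of these guesses. Then $|v-Pv|_\nu\le C|v|$ on the net, hence on $H$. This holds trivially on the span of the other eigendirections, and so holds everywhere. Consequently $|v-Pv|_\nu^2+|Pv|^2$ is within a factor $C$ of $|v|^2$. Its first term is known. Its second is a well-conditioned form in bounded dimension, which can be guessed within a factor two. ∎

### A.3 From constant accuracy to exactness

**Lemma A.7.** *Let $\theta^*$ be a matrix in a known affine space with direction $H$. Suppose each observation, clean or not, determines a vector $r_*$, which may depend on $\theta^*$. Assume the following whenever $\theta$ is in that space and $\|\theta-\theta^*\|_F\le\rho\le\rho_0$, for a constant $\rho_0\le1$.*

1. *Given $\theta$ and $\rho$, one can guess a point of the space with error at most $\rho/2$.*
2. *From $\theta$ and an observation, one can compute vectors $r,t$ and a matrix $P$ with $\|P\|\le K$ and*
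$$\|r-P(\theta^*-\theta)t-r_*\|\le K\rho\|(\theta^*-\theta)t\|.$$
3. *For clean observations, $\mathbb Ett^\top\preceq KI$, $\mathbb E\|t\|^4\le k^K$, and*
$$\Pr\big(r_*=0,\ \|PEt\|\ge\|E\|_F/K\big)\ge1/K\quad\text{for every }E\in H.$$

*Then, from a point with error at most $\rho_0$, one can guess $\theta^*$ to within $2^{-\operatorname{poly}(k)}$, for any prescribed polynomial.*

*Proof.* Consider the scales $\rho=2^{-j}\rho_0$, and fix a small constant $\varepsilon$. Call a scale *crowded* if $\rho>\varepsilon$, or if the event $\varepsilon\rho<\|r_*\|\le\rho/\varepsilon$ has probability above $\varepsilon^2$ under the contaminated law. Each value of $\|r_*\|$ belongs to $O(\log(1/\varepsilon))$ such intervals. Thus only boundedly many scales are crowded. Guess their positions, and use (1) at each of them.

At any other scale, draw a fresh sample and filter the vectors $t$ by Lemma A.1. Give weight zero to observations with $\|r\|>M\rho$, for a constant $M$. Write $\mathbb E_w$ for $\frac1n\sum w_i(\cdot)$.

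By (2) and (3), clean observations satisfy $\mathbb E[\|r\|^2\mathbf 1_{r_*=0}]\le K\rho^2$. We can therefore choose $M$ and the filter tolerance to retain half of each event in (3). These events form a class of polynomial VC dimension, since the inequality is linear in $E\otimes E$. Hence, except with arbitrarily small inverse-polynomial probability,
$$\mathbb E_w\|PEt\|\ge\|E\|_F/K\quad(E\in H),\qquad\mathbb E_w\|r_*\|^2\le K\rho^2.\tag{2}$$
These constants do not depend on $\varepsilon$.

Split $\|r_*\|$ at $\varepsilon\rho$ and $\rho/\varepsilon$. The scale is not crowded, so Cauchy–Schwarz and (2) give $\mathbb E_w\|r_*\|\le K\varepsilon\rho$. Thus the convex loss $\mathbb E_w\|r-PEt\|$ is at most $K\varepsilon\rho$ at $E=\theta^*-\theta$. By (2), its minimizer over $H$ is within $K\varepsilon\rho\le\rho/2$ of this matrix. This step involves no guess, so it can be repeated polynomially many times. ∎

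## B PROPERTIES OF THE RANDOM NETWORK

Fix a layer and drop its index. Write $h^-$ for its input, $m=d_{\ell-1}$, $d=d_\ell$ and $\eta=\sqrt{m/d}$. Let $\Sigma=\operatorname{Cov}y$, and let $\Pi$ project onto $\operatorname{col}W$.

Call a function *negligible* if it is Lipschitz and orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree below 20. Fix a smooth $\omega$ supported in $[1,2]$ with $\omega-1$ negligible. Such a function exists because monomials are linearly independent on $[1,2]$.

Put $\phi(t)=\int_0^t\omega$, and let $\chi$ be $\phi(t)-t$ minus its Gaussian mean. Gaussian integration by parts shows that $\chi$ is negligible. Let $v_0$ be its Gaussian variance. Coordinatewise, $\omega(y)=\omega(h)$ and $\phi(y)=\phi(h)$, so both can be computed from $h$.

Primes denote an independent input. Set $\bar y=y-y'$ and $\Omega=\operatorname{diag}(\omega(h_i)\omega(h'_i))$. Let $\bar D$ be the diagonal indicator of the neurons active on both inputs.

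**Lemma B.1.** *With probability $1-o(1)$, every layer has the following properties. Here $C,c$ are absolute.*

- **(P1)** *The singular values of $W$ lie in $[c/\eta,C/\eta]$, and $y$ is $K$-Lipschitz in $z$. Also $\operatorname{Cov}h\succeq cI$, and the nonzero eigenvalues of $\Sigma$ are at least $c/\eta^2$.*
- **(P2)** *$\|\mathbb Eh-\mathbf 1/\sqrt{2\pi}\|\le K$, $\operatorname{Cov}(\phi(h)-y)\preceq CI$, and $\|\operatorname{Cov}\phi(h)-\Sigma-v_0I\|_F\le K$.*
- **(P3)** *$\|\Pi(\Omega-I)\Pi\|\le C\eta$ with probability $1-o(1)$. For every matrix $M$,*
$$\|\Pi(\Omega-I)M\bar y\|_{L^2}\le C\eta\|M\bar y\|_{L^2},\qquad\|\bar DM\bar y\|_{L^2}\ge c\|M\bar y\|_{L^2}.$$
- **(P4)** *$\mathbb E[\mathbf 1_{h_i=0}f^2]\ge c\,\mathbb Ef^2$ for every $i$ and every affine function $f$ of the other coordinates of $h$.*
- **(P5)** *Any $j\le6$ distinct neurons from this layer and the preceding one are all active with probability $2^{-j}+o(1)$. Fewer than $d/3$ neurons of this layer are active with probability at most $e^{-k/K}$.*
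- **(P6)** *Every $m$ rows of $W$ are linearly independent.*

*Proof.* Induct on the layer. Put $u=(h^--\mathbb Eh^-)/\sqrt{\operatorname{tr}\operatorname{Cov}h^-}$. The induction gives $\operatorname{Cov}h^-\succeq cI$ and $\operatorname{tr}\operatorname{Cov}h^-\le Cm$. Thus $u$ is $K/\sqrt k$-Lipschitz, $\mathbb E\|u\|^2=1$ and $\operatorname{Cov}u\succeq cI/m$.

First take $y=Gu$, where $G$ has independent standard Gaussian rows $g_i$. With probability $1-o(1)$, its singular values lie in $[\sqrt d/2,2\sqrt d]$ and $\max_i\|g_i\|^2\le2m$. This gives (P1) apart from the bound on $\operatorname{Cov}h$. It also gives $\operatorname{tr}\operatorname{Cov}h\le4d$.

*Decorrelation.* Let $\psi$ be negligible, and consider $\mathbb E\psi(A)\psi(B)$ for a centered Gaussian pair with covariance $S$. A derivative of order $j$ at $S=I$ integrates $\psi\otimes\psi$ against a polynomial of degree at most $2j$. It vanishes for $j<20$. Taylor's theorem, together with linear growth when $S$ is far from $I$, gives
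$$|\mathbb E\psi(A)\psi(B)|\le C\|S-I\|^{20}.$$
For the Gram matrix of two independent copies of $u$, Gaussian concentration gives $\mathbb E\|S-I\|^{40}\le Kk^{-20}$. Let $F(z)$ be vector-valued and independent of $g_i$. Expanding the square and applying Cauchy–Schwarz yields
$$\mathbb E_{g_i}\big\|\mathbb E_z[\psi(y_i)F]\big\|^2\le Kk^{-10}\,\mathbb E_z\|F\|^2.\tag{3}$$
By Markov's inequality, any $O(k^3)$ such quantities with $\mathbb E\|F\|^2\le K$ are simultaneously at most $k^{-3}$ with probability $1-o(1)$.

*Marginals.* If $F(t,z)$ is $C$-Lipschitz in $t$, then $\mathbb E_zF(\langle g_i,u\rangle,z)$ and $\|F(\langle g_i,u\rangle,z)\|_{L^2}$ are $K/\sqrt k$-Lipschitz in $g_i$. Also $\|u\|-1$ is $O(k^{-1/2})$ in every moment. Hence $\mathbb Eh_i-1/\sqrt{2\pi}$ and $\mathbb E\chi(y_i)^2-v_0$ are $O(k^{-1/2})$ in every moment over $g_i$. They are independent across $i$. With probability $1-o(1)$, they are uniformly $o(1)$ and have bounded sums of squares.

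For (P5), sandwich each activity indicator between Lipschitz ramps of arbitrarily small constant width, and apply the same concentration to one neuron at a time. For its last claim, fix an input with $\|u\|\in[1/2,2]$. Each $y_i$ exceeds $0.01$ independently with probability at least $0.49$. Apply Hoeffding's inequality over $G$, then Fubini's theorem and Markov's inequality.

*(P2).* By (3), the quantities $\mathbb E\chi(y_i)$, $\mathbb E\chi(y_i)u$ and $\mathbb E\chi(y_i)\chi(y_j)$ for $j\ne i$ are at most $k^{-3}$. Combine this with the marginal bounds.

*(P1) and (P4).* Put $\Psi_i=1-\omega(-y_i)$, so that $\Psi_ih_i=h_i$. By (3), in operator norm,
$$\mathbb E\Psi(h-\mathbb Eh)^\top=I/\sqrt{2\pi}+o(1),\qquad\mathbb E\Psi\Psi^\top\preceq CI.$$
Cauchy–Schwarz gives $\operatorname{Cov}h\succeq cI$. Next apply (3) with $F=1,h_j,h_jh_l$ for $j,l\ne i$. It gives $\mathbb E\Psi_if^2=o(1)\mathbb Ef^2$ for all $f$ in (P4). Since $\omega(-y_i)\le C\mathbf 1_{h_i=0}$, (P4) follows.

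*(P3).* Let $\delta_i=\Omega_{ii}-1$. For fixed orthonormal $u,u'$, we have $\mathbb E_{g_i}\delta_ig_ig_i^\top=0$. For typical inputs this mean is therefore $o(1)$. Bernstein's inequality on a net gives $\|\sum\delta_ig_ig_i^\top\|\le C\sqrt{md}$, except with probability $e^{-m}$. Fubini's theorem proves the first claim.

Write $\bar u=u-u'$ and $\delta_i=(\omega(y_i)-1)\omega(y'_i)+(\omega(y'_i)-1)$. Apply (3) with one input fixed, using the boundedness of $\omega$. This shows that $\mathbb E\delta_i\bar u\bar u^\top$ and $\mathbb E\delta_i\delta_j\bar u\bar u^\top$, for $i\ne j$, have norm at most $k^{-3}$.

Let $v=M'\bar u$, so that $\|M'\|_F^2\le Cm\,\mathbb E\|v\|^2$. Separating diagonal and off-diagonal terms gives
$$\mathbb E\Big\|\sum_ig_i\delta_iv_i\Big\|^2\le Cm\,\mathbb E\|v\|^2+2mdk^{-3}\|M'\|_F^2\le Cm\,\mathbb E\|v\|^2.$$
Dividing by $d/4$ proves the second claim. The third follows from $C\,\mathbb E\bar D_{ii}v_i^2\ge\mathbb E\Omega_{ii}v_i^2=(1+o(1))\mathbb Ev_i^2$.

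*Bias and rounding.* Restoring them changes $y$ by at most $k^{-1/4}+2^{-k^2}\|u\|$ in Euclidean norm, and changes $\Pi$ by $o(1)$. The resulting changes in $h,\phi(h),\Psi$ and $\Omega$ are $o(1)$ in every moment of their norms. The final operator and Frobenius bounds above, and the ramp bounds, are therefore preserved, even when the bias depends on $G$.

*(P6).* The entries of $W$ are independent and take each value with probability at most $C\sqrt m\,2^{-k^3}$. The Schwartz–Zippel lemma gives the following *genericity principle*: with probability $1-o(1)$, $W$ is not a zero of any of $2^{O(k^2)}$ nonzero polynomials of degree $2^{O(k^2)}$ determined by the earlier layers. Apply it to the $m\times m$ minors. ∎

We also record a consequence of (P5) and Chebyshev's inequality. For any fixed number $T$ of independent inputs, with probability $1-o(1)$,
$$\text{each activity pattern in }\{0,1\}^T\text{ occurs at }(2^{-T}+o(1))d\text{ neurons.}\tag{4}$$

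## C PROOFS OF PROPOSITIONS 4.1 AND 4.2

It suffices to guess each desired object.

### C.1 Proof of Proposition 4.1

We choose $\gamma(p)$ so that every expression $C\eta$ below is small. This is possible because the errors in Corollaries A.5 and A.6 do not depend on $K$.

*Step 1: Scales.* Fact A.0 and (P2) estimate the diagonal of $\Lambda$ to within $K$ in Euclidean norm. Only boundedly many entries have error above a given constant. Guess their positions and approximate values, and divide by the resulting estimates. We may then assume $\|\Lambda-I\|_F\le K$, with $\|\Lambda-I\|$ as small a constant as desired.

For $\lambda$ near one, $\omega(\lambda t)-\omega(t)$ and $\phi(\lambda t)-\phi(t)$ have supremum and Lipschitz norms $O(|\lambda-1|)$. So (P1)–(P3) persist for $\Lambda y$ and $\Lambda h$, after changing $C$ and $c$ by absolute factors. For (P2), use the Poincaré inequality and $\|\operatorname{Cov}(A,B)\|_F\le\|A\|_{L^2}\|\operatorname{Cov}B\|^{1/2}$. We now omit $\Lambda$.

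*Step 2: A starting point.* Let $X$ be $\phi(h)$ plus independent standard Gaussian noise. It is regular, and $\operatorname{Cov}(X-y)\preceq CI$. Obtain $S$ from Corollary A.6. Let the columns of $U$ be its top $m$ eigenvectors, and those of $V$ the rest.

The form $S$ is at most $C$ on $\ker\Pi$, so $V^\top SV\preceq CI$. Hence $V^\top\Sigma V\preceq CI$, and (P1) gives $\|UU^\top-\Pi\|\le C\eta$. Put $U_\Theta=U+V\Theta$. Then
$$\operatorname{col}W=\operatorname{col}U_{\Theta^*}\quad\text{for some }\Theta^*\text{ with }\|\Theta^*\|\le C_0\eta,$$
where $C_0$ depends only on $p$.

Work with pairs of samples, which are clean with probability $p^2$. Let $s=U^\top\bar y$, so that $\bar y=U_{\Theta^*}s$. Define $|\Delta|=\|\Delta s\|_{L^2}$. This norm is within a factor $K$ of the Frobenius norm, and within a factor $C$ of the known norm $\|\Delta(U^\top SU)^{1/2}\|_F$. The observable vector $q=U^\top(\phi(h)-\phi(h'))$ is centered and regular. By (P1) and (P2),
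$$\|\Delta(q-s)\|_{L^2}\le C\eta|\Delta|.\tag{5}$$

Lemma A.3(1) and (P2) supply $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_F\le K$. Minimize $\|(V^\top-\Theta U^\top)\hat\Sigma\|_F$ over $\|\Theta\|\le C_0\eta$. Since $(V^\top-\Theta^*U^\top)\Sigma=0$, the minimizer satisfies $|\Theta-\Theta^*|\le K$.

*Step 3: Residuals.* Call an observed pair *usable* if $\|U^\top(\Omega-I)U\|\le1/4$, and let $\iota$ be the indicator of this event. By (P3), a clean pair is usable with probability $1-o(1)$. For usable pairs and $\|\Theta\|\le2C_0\eta$, define
$$T_\Theta=(U^\top\Omega U_\Theta)^{-1}U^\top\Omega,\qquad P_\Theta=\bar D(I-U_\Theta T_\Theta),$$
$$t_\Theta=T_\Theta(h-h'),\qquad r_\Theta=P_\Theta(h-h').$$
Set all four to zero on other pairs. Both matrices are bounded by $C$ and are $C$-Lipschitz in $\Theta$. They read only coordinates in $\bar D$, where a clean pair has $h-h'=\bar y$.

Since $U^\top\Omega V=U^\top(\Omega-I)V$, property (P3) gives
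$$\|T_\Theta V\Delta s\|_{L^2}+\|(P_\Theta-\iota\bar D)V\Delta s\|_{L^2}\le C\eta|\Delta|.\tag{6}$$
With $E=V(\Theta^*-\Theta)$, clean pairs satisfy $r_\Theta=P_\Theta Es$ and $t_\Theta=\iota s+T_\Theta Es$.

*Step 4: Halving the error.* Suppose $|\Theta-\Theta^*|\le\rho$. By (5) and (6), the vector $e=r_\Theta-\iota\bar DEq$ has $\|e\|_{L^2}\le C\eta\rho$. For each row $E_i$, let $w_i$ be the least power of two exceeding
$$4\|e_i\|_{L^2}+\eta|E_i|+\eta\rho/\sqrt d.$$
Then $\sum w_i^2\le C\eta^2\rho^2$, and each $w_i$ has $O(\log k)$ possible values.

With probability at least $1/4-1/16-o(1)$, we have $\iota\bar D_{ii}=1$ and $|e_i|\le w_i$. Apply Corollary A.5 with features $q$ and label $r_{\Theta,i}$, trying every value of $w_i$ and repeating. For every $i$, this gives a polynomial-size list containing a row $a$ with $\|(a-E_i)q\|_{L^2}\le Cw_i$.

We select from all $d$ lists with a single guess of $K\log k$ clean pairs. Split these into blocks of large constant size. Score a candidate $a$ by the median, over blocks, of the root mean square of
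$$r_{\Theta,i}-\iota\bar D_{ii}\,aq=e_i+\iota\bar D_{ii}(E_i-a)q.$$
Put $\delta=\|(a-E_i)q\|_{L^2}$. By (P3) and (5), the last summand has $L^2$ norm in $[c\delta,\delta]$ and $L^4$ norm at most $K\delta$. Markov's and Chebyshev's inequalities place each block value in $[c\delta/2-w_i,\ 2\delta+w_i]$ with probability at least $0.9$. By Hoeffding's inequality, the medians lie in these intervals for all rows and candidates simultaneously.

The lowest-scoring rows therefore form a matrix $\hat E$ with $|\hat E-E|\le C\eta\rho$. Project $\Theta+V^\top\hat E$ onto $\{\|\Theta\|\le C_0\eta\}$ in the known norm of Step 2. The new error is at most $C\eta\rho\le\rho/2$.

*Step 5: Exact recovery of the column space.* Boundedly many repetitions of Step 4 reduce the Frobenius error by any constant factor. This provides a starting point for Lemma A.7 and verifies its hypothesis (1). We take $r=r_\Theta$, $t=t_\Theta$, $P=P_\Theta V$ and $r_*=r_{\Theta^*}$.

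For any usable pair, $\bar D(h-h')=r_\Theta+\bar DU_\Theta t_\Theta$ and $U^\top\Omega r_\Theta=0$. Applying $P_{\Theta^*}$ gives
$$r_*=r_\Theta-P_{\Theta^*}V(\Theta^*-\Theta)t_\Theta.$$
The Lipschitz bound on $P_\Theta$ now proves hypothesis (2).

Clean pairs have $r_*=0$. By (6) and (P3), $P_\Theta V\Delta s$ has $L^2$ norm at least $c|\Delta|$ and $L^4$ norm at most $K|\Delta|$. Also $\|t_\Theta-\iota s\|_{L^4}\le K\rho$. For small $\rho_0$, the Paley–Zygmund inequality proves hypothesis (3).

Apply Lemma A.7, and undo the division in Step 1. The projector onto $\operatorname{col}(\Lambda W)$ has rational entries of polynomial bit length. Continued fractions recover it exactly.

*Step 6: The offset.* Guess $K\log k$ clean samples, and solve the linear system for a translate of the column space that explains all of them. By (P5) and (4), with probability $1-o(1)$ every neuron is active in some sample that shares at least $m$ active neurons with the first sample.

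Consider the difference of two solutions. Subtract a vector of the column space so that it vanishes on the first active set. By (P6), it then vanishes on every active set sharing $m$ neurons with the first. It is therefore zero, and the translate is unique. ∎

### C.2 Proof of Proposition 4.2

Let $X$ be $\Lambda y$ in orthonormal coordinates on $\Lambda\mathcal A_\ell$. It is regular. Guess $\hat\mu$ within $K$ of its mean, and put $t=(X-\hat\mu,1)$. Affine functions are then row vectors $\theta$, and $\|\theta\|$ is within a factor $K$ of $\|\theta t\|_{L^2}$.

Fix a neuron $h_i^-$. It vanishes with probability $1/2+o(1)$. Corollary A.5, with $Y=0$ and a small constant $w$, guesses an approximation $\theta_0$ to any desired constant accuracy. Let $H=\theta_0^\perp$, and let $\theta^*\in\theta_0+H$ be the corresponding positive multiple of the neuron.

Apply Lemma A.7 with $r=-\theta t$, $r_*=-\theta^*t$ and $P=1$. Hypothesis (2) holds with zero error. When the neuron is inactive, $r=(\theta^*-\theta)t$. Corollary A.5 with label $r$ and $w=\rho/K$, followed by projection onto $H$, gives hypothesis (1).

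For (3), write $Et=ah_i^-+f$ for $E\in H$, where $f$ is affine in the other neurons. Since $E$ is nearly orthogonal to $\theta^*$, we have $\|f\|_{L^2}\ge\|E\|/K$. Property (P4) and Paley–Zygmund give the required probability.

Finally, extend the estimated function to $\mathbb R^d$ through the orthogonal projection onto $\Lambda\mathcal A_\ell$. The ratios of the true coefficients are rationals of polynomial bit length. Divide by the largest estimated coefficient in absolute value, and recover these ratios by continued fractions. ∎

## D PROOF OF PROPOSITION 4.3

Part 1 follows from (P5) and (P6). For the rest, let $D$ be the diagonal activity indicator of the layer. Let $J$ and $J^-$ be the Jacobians of $h$ and $h^-$ in $z$. Almost everywhere, $J=DWJ^-$. The matrix $J^-$ takes at most $2^{O(k)}$ values, all determined by the earlier layers. By (P5) and (P6), it has rank $k$ with probability $1-o(1)$.

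### D.1 False neurons

We prove that, uniformly over $j$ and over vectors $a$ with $a_j\ne0$,
$$\Pr(a^\top J=0,\ h_j>0)=o(1).\tag{7}$$

Put $r=\lceil d/k\rceil$, and choose a constant $T$ with $2^{T-1}k/d>T^r$. Draw $T$ independent inputs. With probability $1-o(1)$, all $J_t^-$ have rank $k$ and, by (4), no pattern occurs more than $2^{1-T}d$ times.

For each neuron $i$ with a nonzero pattern, let
$$V_i=\{(D_{t,ii}\,wJ_t^-)_{t\le T}:w\in\mathbb R^{1\times m}\}.$$
Rado's theorem says that subspaces $V_i$ have linearly independent representatives if $\dim\sum_{i\in I}V_i\ge|I|$ for every $I$.

This condition is immediate for $|I|\le k$. A larger $I$ contains more than $T^r$ distinct patterns. By the Sauer–Shelah lemma, these shatter a set of $r$ inputs. The patterns with singleton traces on that set show that $\dim\sum_IV_i\ge rk\ge d$.

Thus some maximal minor of the vectors $(D_{t,ii}W_iJ_t^-)_t$ is a nonzero polynomial in $W$. By the genericity principle, these vectors are independent, simultaneously for all $2^{O(k)}$ such configurations of patterns and Jacobians. But if the event in (7) holds at all $T$ inputs, $a$ gives a dependence among them. The $T$-th power of its probability is therefore $o(1)$, proving (7).

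The gradient of a piecewise affine function vanishes almost everywhere on its zero set. So, up to probability $o(1)$, an affine function involving two neurons vanishes only when both are inactive. A function $ah_j+a_0$ with $a_0\ne0$ vanishes with probability $o(1)$. This proves part 2.

### D.2 False spaces

We use a dimension count, in the spirit of generic matrix completion (Pimentel-Alarcón et al., 2016).

**Lemma D.1.** *Fix $H\in\mathbb R^{m\times n}$ with $n<d/8$, and sets $S_i\subseteq[n]$ indexed by $I\subseteq[d]$. Suppose every column belongs to at least $d/4$ of the sets, and the columns in each $S_i\cap S_{i'}$ have rank $m$. There is a nonzero polynomial in $W$, of degree at most $2^{dn}$, off whose zero set the following holds. If $W'$ is $d\times m$, $H'$ is $m\times n$, and $W_iH=W_i'H'$ on $S_i$ for all $i\in I$, then $\operatorname{row}H'\subseteq\operatorname{row}H$.*

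*Proof.* Work over $\mathbb C$, and put $X=\operatorname{row}H$. If the conclusion fails, enlarge $\operatorname{row}H'$ to an $m$-dimensional space $X'$. Then $r=\dim(X+X')-m\ge1$.

Let $N_i$ be the subspace of $X+X'$ vanishing on $S_i$. Restriction to $S_i$ is injective on $X$. Counting dimensions after this restriction shows that, for fixed $X'$, the admissible rows $W_i$ have codimension at least $r-\dim N_i$. We claim
$$\sum_{i\in I}(r-\dim N_i)\ge rd/8.\tag{8}$$
This is clear if every $N_i$ has dimension at most $r/2$. Otherwise, take $i_0$ with $\dim N_{i_0}>r/2$. Choose $T\subseteq[n]$ so that restriction $N_{i_0}\to\mathbb C^T$ is bijective.

The space $N_{i_0}+N_i$ vanishes on $S_{i_0}\cap S_i$, so it meets $X$ trivially and has dimension at most $r$. Therefore
$$r-\dim N_i\ge\dim(N_{i_0}|_{S_i})\ge|T\cap S_i|.$$
Summing over $i$ proves (8).

For each $r$, the spaces $X'$ form a family of dimension $r(n-r)<rd/8$. Hence the exceptional matrices $W$ lie in a proper subvariety.

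To bound its degree, note that the triples $(W,W',H')$ are cut out by at most $dn$ quadrics. We use three facts from Heintz (1983):

- The degrees of the components of such a variety sum to at most $2^{dn}$.
- Linear projection does not increase degree.
- A proper subvariety lies in a hypersurface of no greater degree.

Failure of the conclusion is an open condition. Every component meeting it therefore projects into a proper subvariety, and the three facts give the polynomial. ∎

Take $n=1000m$ and $\gamma>8000$. By the genericity principle, the conclusion of Lemma D.1 holds simultaneously for all admissible sets $S_i$ and all $H$ with columns of the form $J^-\zeta$, where $\zeta\in\{\pm1\}^k$.

Let $\mathcal A'=b'+\operatorname{col}W'$. Let $F$ be the event that $\mathcal A'$ explains $h$ and at least $d/3$ neurons are active. We may assume $\Pr(F)\ge3/4$. On each linear region, being explained is an affine condition on $z$. Differentiating it gives
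$$DWJ^-\zeta\in\operatorname{col}(DW')\quad\text{for almost every }z\in F\text{ and every }\zeta.\tag{9}$$

*All but four rows agree.* Let $A_{ii'j}$ be the event that neurons $i,i'$ of this layer and neuron $j$ of the preceding layer are active. For $\ell=1$, omit the condition on $j$. Call $\{i,i'\}$ *bad* if $\Pr(F\cap A_{ii'j})<1/100$ for some $j$.

There cannot be three disjoint bad pairs. By (P5), the union of their events would have probability at least $3/8-3/32-o(1)=9/32-o(1)$. It would also have probability at most $1/4+3/100<9/32$. So deleting at most four rows leaves a set $I$ with no bad pair.

Draw $n$ inputs conditioned on $F$, with independent sign vectors $\zeta_t$. Let $H$ have columns $J_t^-\zeta_t$, and let $S_i$ record the inputs on which neuron $i$ is active. Fix $i,i'\in I$ and $a\ne0$. A draw lies in $S_i\cap S_{i'}$ and satisfies $a^\top J^-\zeta\ne0$ with probability at least $1/250$. This uses (7) for the preceding layer, or $J^-=I_k$ when $\ell=1$.

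Each draw therefore increases the rank on $S_i\cap S_{i'}$ with probability at least $1/250$, until that rank is $m$. A Chernoff bound and a union bound show that some outcome satisfies the hypotheses of Lemma D.1.

By (9) and the lemma, there is a matrix $M$ with $W_i=W'_iM$ for all $i\in I$. It is invertible by (P6). Replacing $W'$ by $W'M$, we may assume that $W'$ and $W$ agree on $I$.

*The remaining differences.* For $z\in F$, write an explaining point as $W'(h^-+v(z))+b'$. Then $W_iv(z)=b_i-b'_i$ on every active row in $I$. By (P6), two inputs sharing $m$ such rows have the same value of $v$. By (4), $v$ is constant on $F$ outside a set of probability $o(1)$.

Absorb this constant into $b'$. On the rest of $F$,
$$D\big((W'-W)h^-+b'-b\big)=0.$$
Since $\mathcal A'\ne\mathcal A_\ell$, some row $i$ of the expression in parentheses is a nonzero affine function. If it is constant, neuron $i$ must be inactive, so $\Pr(F)\le1/2+o(1)$. The same bound holds if $\ell=1$, because a nonzero affine function of $z$ almost never vanishes.

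Otherwise, the function involves some neuron $h_j^-$. By (7), up to probability $o(1)$, the event $F$ excludes $i$ and $j$ being active together. By (P5), $\Pr(F)\le3/4+o(1)$. This proves part 3. ∎
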